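# THE OPTIMAL TRADE-OFF BETWEEN OPERATOR PRODUCTS AND SUBGRADIENT CUTS IN DETERMINISTIC ALGORITHMS FOR THE SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxed CQ algorithms, with or without inertia, spend two resources: products with a linear operator or its adjoint, and subgradient evaluations. We determine the best worst-case accuracy of deterministic algorithms for every pair of budgets and every bound on the singular values of the operator, up to absolute constants in the accuracy and the budgets. The problem is assumed consistent, its sets are given by Lipschitz convex inequalities, and only oracle calls are counted. The upper bound holds in all Hilbert spaces and is attained by a relaxed CQ algorithm with memory that needs no spectral information. The lower bound holds in sufficiently large or infinite dimension. It shows that under power decay of the singular values the two resources cannot be minimized together. For example, if the operator has Hilbert–Schmidt norm at most one and a solution lies in the unit ball, then $n$ products and $N$ evaluations of the range constraint suffice for accuracy $\varepsilon$ exactly when, up to constants, $n\ge\varepsilon^{-2/3}$, $N\ge\varepsilon^{-1}$ and $nN\ge\varepsilon^{-2}$.

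2020 *Mathematics Subject Classification.* Primary: 90C25, 90C60; Secondary: 65K05, 47B06.

*Key words and phrases.* Split feasibility problem, relaxed CQ algorithm, oracle complexity, singular values, inscribed ellipsoid.

## 1. Introduction

Let $H^1,H^2$ be real Hilbert spaces and let $A:H^1\to H^2$ be bounded and linear. Given closed convex sets $C\subset H^1$ and $Q\subset H^2$, the split feasibility problem (SFP) asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

The problem goes back to Censor and Elfving [3] and is a standard model for constrained inverse problems. Byrne's CQ algorithm [2] solves it by projections onto $C$ and $Q$ and products with $A$ and $A^T$. When $C=\{c\le0\}$ and $Q=\{q\le0\}$ for convex functions $c,q$, Yang's relaxed CQ algorithm [19] projects instead onto halfspaces $C_k,Q_k$ obtained from subgradients. Dang, Sun and Xu [4] added the inertia of Alvarez and Attouch [1] and studied

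$$x^{k+1}=P_{C_k}\big[(I-\gamma A^T(I-P_{Q_k})A)(x^k+\theta_k(x^k-x^{k-1}))\big]. \tag{1.2}$$

They gave a convergence theorem under summability conditions on the inertial terms, and numerical evidence of acceleration. This leaves open how much acceleration is possible with the information that (1.2) uses.

That information is of two kinds, and their prices can be very different. A product with $A$ may require solving a differential equation, while a subgradient of $q$ may cost much less or much more. We therefore count the two separately and ask which budgets yield a point with

$$c(x)\le\delta,\qquad q(Ax)\le\varepsilon. \tag{1.3}$$

Several lines of work bear on this question.

- The sliding methods of Lan [9] and Lan, Lee and Zhou [10] call different oracles at different frequencies. For nonsmooth problems with a linear coupling, [10] needs $O(\varepsilon^{-1})$ products and $O(\varepsilon^{-2})$ subgradients; see [14, 18] for recent developments. The aim of sliding is to charge each oracle only its own complexity. These bounds do not exploit decay of the singular values.
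- Karmarkar, O'Carroll and Sidford [8, Theorem 1.5] do exploit such decay. They solve Euclidean composite games with $O((\|A\|_{S_p}/\varepsilon)^{p/(p+1)})$ products, where $\|A\|_{S_p}$ is the Schatten norm. Their nonlinear term is given explicitly, so access to it is free.
- Optimal or nearly optimal numbers of subgradient evaluations alone are known in many settings. These include the classical ones [13], functional constraints [5], the $\ell_1$ ball [11], and jointly varying dimension and accuracy [15].

In this paper we determine the joint complexity. Suppose that $c,q$ are 1-Lipschitz, that (1.1) has a solution of norm at most $R$, and that the singular values of $A$ are bounded by $\sigma_1\ge\sigma_2\ge\cdots\ge0$. Put

$$e_N=\sup_{k\ge1}\,2^{-N/k}(\sigma_1\cdots\sigma_k)^{1/k},\qquad
\Omega(n,N)=\max\Big\{\frac{\sigma_n}{n},\ \frac{\sigma_n}{\sqrt N},\ \frac{e_N}{\sqrt N}\Big\}. \tag{1.4}$$

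Let $\mathcal E(n,N)$ be the best $\varepsilon$ in (1.3) that a deterministic algorithm can guarantee with $n$ products and $N$ evaluations of $q$, evaluations of $c$ being counted separately. We prove that

$$\mathcal E(21n,67N)\le30R\,\Omega(n,N),\qquad \mathcal E(n,N)\ge\tfrac18R\,\Omega(n+1,4N), \tag{1.5}$$

where the second inequality requires both spaces to have dimension at least $2n+4N$. Our algorithm evaluates $c$ at most $70N+15R^2/\delta^2$ times. In high dimension this is also of optimal order when $\delta\le R/\sqrt N$.

The first and third terms of $\Omega$ are forced by one budget alone, and their lower bounds adapt classical constructions [12, 13]. The main contributions are the middle term and an algorithm that meets all three terms at once. The middle term couples the budgets. If $\sigma_k=k^{-\alpha}$ with $\alpha>0$, every deterministic algorithm exceeds one of the two separate optimal counts by a power of $1/\varepsilon$, so the aim of sliding cannot be achieved. To our knowledge, neither this obstruction nor an algorithm attaining the resulting trade-off has appeared before.

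The algorithm draws on three earlier ideas. Cuts are placed by a regularized, dimension-free form of the inscribed ellipsoid method of Tarasov, Khachiyan and Erlikh [16]. As in [8], a stage either makes progress or exposes a direction in which $A$ is large. Finally, the two-point memory of (1.2) is replaced by orthogonality relations of the kind used in Golub–Kahan bidiagonalization [6]. The difficulty is that most cuts must be made while $A$ is only partly known. We construct a potential that retains the progress due to these cuts when the model of $A$ changes.

Section 2 contains the lemmas on singular values and ellipsoids. Section 3 gives the algorithm and its complexity. Section 4 proves the matching lower bounds, and Section 5 works out three examples.

## 2. Preliminaries

We write $I$ for the identity, $\mathbb B$ for the closed unit ball, and $P_V$ for the orthogonal projection onto a closed subspace $V$, with $P_V^\perp=I-P_V$. The operator $x\mapsto\langle v,x\rangle u$ is denoted by $u\otimes v$, and $\ln^+t=\max\{\ln t,0\}$. A polyhedron is an intersection of finitely many closed halfspaces, possibly none.

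**Definition 2.1.** The singular values of a bounded operator $A$ are
$$\sigma_k(A)=\inf\{\|A-T\| : \operatorname{rank}T<k\},\qquad k\ge1.$$

Compactness is not required. Clearly $\sigma_k(AP_V)\le\sigma_k(A)$.

The quantity $e_N$ in (1.4) is equivalent to a dyadic entropy number of the diagonal operator with entries $\sigma_k$, see [7]. We need only the following elementary facts:

$$\sigma_N\le2e_N,\qquad e_N\le2\max_{k\le N}2^{-N/k}(\sigma_1\cdots\sigma_k)^{1/k}, \tag{2.1}$$

$$\sum_{i\ge1}\ln^+(\sigma_i/t)\le N\ln2\qquad\text{if } t>0 \text{ and } t\ge e_N. \tag{2.2}$$

For (2.1), use the term $k=N$ and the fact that the geometric means are nonincreasing. For (2.2), note that $\prod_{i\le k}(\sigma_i/t)\le2^N$ for every $k$.

**Lemma 2.1.** *Let $g_1,\dots,g_n$ be mutually orthogonal vectors whose images under $A$ are mutually orthogonal. If $s\ge0$ and $\|Ag_i\|>s\|g_i\|$ for all $i$, then $\sigma_n(A)>s$.*

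*Proof.* The $g_i$ are nonzero. On their span, $\|Ax\|\ge s'\|x\|$ with $s'=\min_i\|Ag_i\|/\|g_i\|>s$. Every operator of rank less than $n$ vanishes at some unit vector of this span. □

Let $H$ be a Hilbert space and fix $\rho>0$. Let $\mathcal G$ be the set of positive definite self-adjoint operators $G\preceq I$ on $H$ such that $I-G$ has finite rank. For $G\in\mathcal G$ put $\nu(G)=-\ln\det G\ge0$.

**Definition 2.2.** For a polyhedron $K\subset H$ and $u\in H$, let

$$J_K(u)=\inf\{\nu(G): G\in\mathcal G,\ u+\rho G^{1/2}\mathbb B\subset K\},\qquad F_K(u)=\|u\|^2+\rho^2J_K(u),$$

with $\inf\emptyset=+\infty$.

Thus $J_K(u)$ measures how much a ball of radius $\rho$ centered at $u$ must be squeezed to fit into $K$. Part (3) of the next lemma adapts the volume reduction property of [16].

**Lemma 2.2.** *Let $D\subset H$ be closed and convex, and suppose that $F_K$ is finite at some point of $D$.*

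*(1) $J_K$ is convex and lower semicontinuous, and the infimum defining it is attained when finite.*

*(2) $F_K$ has a unique minimizer $u$ on $D$, and $F_K(u')\ge F_K(u)+\|u'-u\|^2$ for all $u'\in D$.*

*(3) If $K'\subset K$ is a polyhedron with $u\notin K'$, then $F_{K'}(u')\ge F_K(u)+2\rho^2\ln(9/8)$ for all $u'\in D$.*

*Proof.* By scaling we may take $\rho=1$. Write $K=\{u:\langle a_i,u\rangle\le\beta_i,\ i\le m\}$. The inclusion in Definition 2.2 means that

$$\langle a_i,u\rangle+\langle a_i,Ga_i\rangle^{1/2}\le\beta_i,\qquad i\le m. \tag{2.3}$$

(1) Let $E=\operatorname{span}\{a_i\}$. Replacing $G$ by $P_EGP_E+P_E^\perp$ preserves (2.3). It does not decrease the determinant, by Fischer's inequality and $G\preceq I$. We may therefore minimize over $X=G^{1/2}$ in the compact convex set of operators $0\preceq X\preceq I$ on $E$. The constraints $\langle a_i,u\rangle+\|Xa_i\|\le\beta_i$ are closed and jointly convex in $(u,X)$. The objective $-2\ln\det X$, equal to $+\infty$ at singular $X$, is convex and lower semicontinuous. This proves (1).

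(2) By (1), $F_K$ is the sum of $\|\cdot\|^2$ and a nonnegative lower semicontinuous convex function. Both assertions follow.

(3) Suppose that $F_{K'}(u')$ is finite. Let $G$ and $G'$ attain $J_K(u)$ and $J_{K'}(u')$, and put $d=u-u'$ and $\bar u=(u+u')/2$. Since $u\notin K'\supset u'+G'^{1/2}\mathbb B$,

$$\langle d,G'^{-1}d\rangle>1. \tag{2.4}$$

We work in a finite-dimensional subspace containing $d$, the $a_i$, and the ranges of $I-G$ and $I-G'$. Operators on it are extended by the identity. Simultaneous diagonalization gives
$$G=S\Lambda S^T,\qquad G'=S\Lambda^{-1}S^T,$$
with $S$ invertible and $\Lambda=\operatorname{diag}(\lambda_j)$ positive. Put $\Gamma=SS^T$. Then $\nu(\Gamma)=\frac12(\nu(G)+\nu(G'))$, and the Cauchy–Schwarz inequality gives

$$\langle a,\Gamma a\rangle\le\langle a,Ga\rangle^{1/2}\langle a,G'a\rangle^{1/2}\quad\text{for all }a. \tag{2.5}$$

In particular $\Gamma\preceq I$.

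Let $p$ and $p'$ be the slacks of the $i$th inequality of $K$ at $u$ and $u'$. Both ellipsoids lie in $K$, so $p\ge\langle a_i,Ga_i\rangle^{1/2}$ and $p'\ge\langle a_i,G'a_i\rangle^{1/2}$. The slack $\bar p=(p+p')/2$ at $\bar u$ satisfies

$$\bar p^{\,2}=\tfrac14(p^2+p'^2)+\tfrac12pp'=pp'+\tfrac14\langle a_i,d\rangle^2.$$

By (2.5), both of the operators

$$G_1=\tfrac14(G+G')+\tfrac12\Gamma,\qquad G_2=\Gamma+\tfrac14\,d\otimes d$$

satisfy (2.3) at $\bar u$.

Suppose first that some $\lambda_j\ge2$. We have $G_1\in\mathcal G$ and

$$\frac{\det G_1}{\det\Gamma}=\prod_j\Big(\frac{\lambda_j+\lambda_j^{-1}}4+\frac12\Big)\ge\frac98 .$$

Otherwise $G'\succeq\Gamma/2$, and (2.4) gives

$$\frac{\det G_2}{\det\Gamma}=1+\tfrac14\langle d,\Gamma^{-1}d\rangle\ge\frac98 .$$

Since $G_2\preceq I+\frac14d\otimes d$, at most one eigenvalue of $G_2$ exceeds 1, and it is at most $1+\|d\|^2/4$. Lowering it to 1 preserves (2.3), produces an element of $\mathcal G$, and decreases $\ln\det$ by at most $\|d\|^2/4$.

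In both cases,
$$J_K(\bar u)\le\tfrac12(\nu(G)+\nu(G'))-\ln\tfrac98+\tfrac14\|d\|^2.$$
Adding $\|\bar u\|^2=\frac12(\|u\|^2+\|u'\|^2)-\frac14\|d\|^2$ and using $\bar u\in D$, we obtain
$$F_K(u)\le F_K(\bar u)\le\tfrac12\big(F_K(u)+F_{K'}(u')\big)-\ln\tfrac98 ,$$
which is (3). □

## 3. The relaxed CQ algorithm with memory and its complexity

### 3.1. The relaxed CQ algorithm with memory

The following assumptions are in force from now on.

(1) $C=\{x:c(x)\le0\}$ and $Q=\{y:q(y)\le0\}$, where $c:H^1\to\mathbb R$ and $q:H^2\to\mathbb R$ are convex and 1-Lipschitz. Other known Lipschitz constants are removed by scaling.

(2) The SFP has a solution $z$ with $\|z\|\le R$, where $R>0$ is known.

(3) The data are available through oracles. A *product* returns $Ax$ or $A^Ty$ for one chosen vector. An *evaluation* of $c$ or $q$ returns the value and one subgradient at a chosen point. The rule that selects the subgradient is part of the instance.

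Fix integers $1\le n\le N$ and tolerances $\varepsilon,\delta>0$. Put

$$\rho=\frac R{\sqrt N},\qquad \tau=\frac{\varepsilon\min\{n,\sqrt N\}}{5R},\qquad t=\frac{\varepsilon\sqrt N}{5R},\qquad \Delta=\frac{5R^2}n. \tag{3.1}$$

Let $H=H^1\times H^2$. For a finite-dimensional subspace $V\subset H^1$, define $L_V:H\to H^2$ by
$$L_V(x,w)=AP_Vx-\tau w .$$
Here $AP_V$ is the known part of $A$, and $\tau w$ allows for the unknown part. For a polyhedron $\widehat Q\subset H^2$, let

$$J_{V,\widehat Q}(y)=\inf\{\nu(G):G\in\mathcal G,\ y+\rho L_VG^{1/2}\mathbb B\subset\widehat Q\}.$$

If $K=L_V^{-1}(\widehat Q)$, then $K$ is a polyhedron and $J_K(u)=J_{V,\widehat Q}(L_Vu)$, so Lemma 2.2 applies. The first part of the next lemma says that learning more about $A$ never lowers this function.

**Lemma 3.1.** *(1) If $V\subset V'$ and $\widehat Q'\subset\widehat Q$, then $J_{V,\widehat Q}\le J_{V',\widehat Q'}$.*

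*(2) If $y+\frac\varepsilon2\mathbb B\subset\widehat Q$, then $J_{V,\widehat Q}(y)\le2\sum_i\ln^+(\sigma_i(AP_V)/t)<\infty$.*

*Proof.* (1) Let $G'$ be admissible for $J_{V',\widehat Q'}(y)$, and put $Z=G'^{-1}-I\succeq0$. Let $\Pi$ be the projection of $H$ onto $V\times H^2$, and define $G=(I+\Pi Z\Pi)^{-1}\in\mathcal G$. Then

$$\nu(G)=\ln\det(I+Z^{1/2}\Pi Z^{1/2})\le\ln\det(I+Z)=\nu(G').$$

For every $u\in H$ we have $\langle\Pi u,G'^{-1}\Pi u\rangle\le\langle u,G^{-1}u\rangle$ and $L_Vu=L_{V'}\Pi u$. Hence $L_VG^{1/2}\mathbb B\subset L_{V'}G'^{1/2}\mathbb B$, and $G$ is admissible for $J_{V,\widehat Q}(y)$.

(2) Let $s_i$ be the finitely many nonzero singular values of $AP_V$. Let $X$ multiply the corresponding right singular vectors by $\min\{1,t/s_i\}$ and act as the identity on their orthogonal complement. For $G=X^2\oplus I$,
$$\rho\|L_VG^{1/2}\|\le\rho(t+\tau)\le2\rho t<\varepsilon/2,\qquad \nu(G)=2\sum_i\ln^+(s_i/t).\qquad\square$$

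We can now state the algorithm. In it, $C_k$ and $Q_k$ are polyhedra formed from all earlier cuts, and $P_k=P_{V_k}$.

**Algorithm 3.1**

*Initialization:* Set $C_1=H^1$, $Q_1=H^2$, $V_1=\{0\}\subset H^1$ and $U_1=\{0\}\subset H^2$.

*Stage $k$, for $k=1,\dots,3n$:* Set $\widehat C=C_k$ and $\widehat Q=Q_k$.

*Step 1.* Find the minimizer $(x,w)$ and the optimal value $\varphi$ of

$$\min\big\{\|x\|^2+\|w\|^2+\rho^2J_{V_k,\widehat Q}(AP_kx-\tau w)\ :\ x\in\widehat C,\ w\perp U_k\big\}. \tag{3.2}$$

Put $y=AP_kx-\tau w$. Let $\varphi_k^0$ be the first value of $\varphi$ in this stage. If $\varphi\ge\varphi_k^0+\Delta$, go to Step 4.

*Step 2.* Evaluate $c(x)$ and $\xi\in\partial c(x)$. If $c(x)>\delta$, intersect $\widehat C$ with
$$\{x':c(x)+\langle\xi,x'-x\rangle\le0\}$$
and return to Step 1.

*Step 3.* Evaluate $q(y)$ and $\eta\in\partial q(y)$. If $q(y)>\varepsilon/2$, intersect $\widehat Q$ with
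$$\{y':q(y)+\langle\eta,y'-y\rangle\le\varepsilon/2\}$$
and return to Step 1. Otherwise call the stage *complete*.

*Step 4.* Set $(x^k,w^k,y^k,\varphi_k)=(x,w,y,\varphi)$, $C_{k+1}=\widehat C$ and $Q_{k+1}=\widehat Q$. Compute

$$b^k=P_k^\perp x^k,\qquad f^k=P_k^\perp A^Tw^k,\qquad r^k=\tau w^k+Ab^k,$$

$$V_{k+1}=V_k+\operatorname{span}\{b^k,f^k,A^TAb^k,A^TAf^k\},\qquad U_{k+1}=U_k+\operatorname{span}\{w^k,Ab^k\},$$

and store the images under $A$ of the four new generators of $V_{k+1}$. *Accept* the stage if it is complete and $\|r^k\|\le\varepsilon\sqrt n/2$.

*Output:* As soon as $n$ stages have been accepted, return the mean $\bar x$ of their points $x^k$. If this never happens, report failure.

Since $A$ is stored on $V_k$, the operator $AP_k$ and its adjoint are known. Steps 1–3 therefore use no products.

### 3.2. Complexity of the relaxed CQ algorithm with memory

**Theorem 3.1.** *Under assumptions (1)–(3), and for $1\le n\le N$, Algorithm 3.1 is well defined. It uses at most $21n$ products, $67N$ evaluations of $q$, and $70N+15R^2/\delta^2$ evaluations of $c$. Any point that it returns satisfies (1.3). It does return a point if $\sigma_k(A)\le\sigma_k$ for all $k$ and*

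$$\varepsilon\ge15R\,\Omega(n,N). \tag{3.3}$$

*Proof.* **(a) The subproblems.** Since $A^Tw^k=P_kA^Tw^k+f^k$, induction gives $A^TU_k\subset V_k$. Hence $AP_k^\perp x\perp U_k$ for every $x$. If $y=AP_kx-\tau w$, it follows that

$$Ax-y=\tau w+AP_k^\perp x,\qquad\text{and}\qquad w\perp U_k\iff Ax-y\perp U_k. \tag{3.4}$$

By the subgradient inequality, at all times

$$z\in\widehat C,\qquad Az+\tfrac\varepsilon2\mathbb B\subset\{q\le\varepsilon/2\}\subset\widehat Q. \tag{3.5}$$

The pair $(z,-AP_k^\perp z/\tau)$ is feasible for (3.2) and corresponds to $y=Az$. Its objective value is finite by Lemma 3.1(2). So (3.2) has a unique minimizer, by Lemma 2.2 with $D=\widehat C\times U_k^\perp$.

**(b) The number of calls.** Step 4 uses seven products: $A^Tw^k$, and $Ag$, $A^TAg$, $AA^TAg$ for $g=b^k$ and $g=f^k$. This gives at most $21n$ products.

A cut in Step 2 removes all points within distance $\delta$ of $x$, because $\|\xi\|\le1$. By Lemma 2.2(2) it raises $\varphi$ by at least $\delta^2$. A cut in Step 3 removes $y$, so by Lemma 2.2(3) it raises $\varphi$ by at least $2\rho^2\ln(9/8)$.

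Evaluations take place only while $\varphi<\varphi_k^0+\Delta$. A stage therefore contains at most

$$1+\frac{\Delta}{2\rho^2\ln(9/8)}\le1+21.3\,\frac Nn$$

evaluations of $q$, and at most $1+\Delta/\delta^2$ cuts in Step 2. Over $3n$ stages this gives at most $67N$ evaluations of $q$ and $3n+15R^2/\delta^2$ cuts in Step 2. Every evaluation of $c$ produces such a cut or is followed by an evaluation of $q$. The stated counts follow.

**(c) The output.** By (3.4), $r^k=Ax^k-y^k$ and $r^k\perp U_k$. Also $r^k\in U_{k+1}$. Hence the residuals $r^k$ are mutually orthogonal. Let $\bar y$ be the mean of $y^k$ over the $n$ accepted stages. Then

$$\|A\bar x-\bar y\|^2=\frac1{n^2}\sum_{k\text{ accepted}}\|r^k\|^2\le\frac{\varepsilon^2}4 .$$

Convexity gives $c(\bar x)\le\delta$ and $q(\bar y)\le\varepsilon/2$. Since $q$ is 1-Lipschitz, $q(A\bar x)\le\varepsilon$.

It remains to show that $n$ stages are accepted under (3.3). We may suppose that all $3n$ stages are run. By (3.1) and (3.3),

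$$\sigma_n(A)\le\tau/3,\qquad e_N\le t. \tag{3.6}$$

**(d) Most stages are regular.** Call stage $k$ *regular* if
$$\|Ab^k\|\le\tfrac\tau3\|b^k\|\quad\text{and}\quad\|Af^k\|\le\tfrac\tau3\|f^k\|.$$
For each irregular stage choose $g^k\in\{b^k,f^k\}$ violating its inequality. If $k<l$ are irregular, then $g^l\perp V_l$, while $g^k$ and $A^TAg^k$ belong to $V_l$. Thus $g^k\perp g^l$ and $Ag^k\perp Ag^l$. By Lemma 2.1 and (3.6), fewer than $n$ stages are irregular.

In a regular stage, $\|f^k\|^2=\langle Af^k,w^k\rangle\le\frac\tau3\|f^k\|\|w^k\|$, so

$$\|f^k\|\le\tfrac\tau3\|w^k\|. \tag{3.7}$$

**(e) A monotone potential.** The values $\varphi_k$ need not be monotone, because the model of $A$ changes. We use instead

$$\psi_k=\inf\Big\{\|x\|^2-\tfrac12\|P_k^\perp x\|^2+\rho^2J_{V_k,Q_k}(y)\ :\ x\in C_k,\ Ax-y\perp U_k\Big\}. \tag{3.8}$$

As $k$ increases, the feasible set shrinks and $\|P_k^\perp x\|$ does not increase. By Lemma 3.1(1), $J_{V_k,Q_k}$ does not decrease. Hence $0\le\psi_k\le\psi_{k+1}$.

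Take $(x,y)=(z,Az)$ in (3.8). By (3.5), Lemma 3.1(2), (3.6) and (2.2),

$$\psi_k\le R^2+2\rho^2N\ln2<\tfrac52R^2\qquad\text{for all }k. \tag{3.9}$$

By (3.4), each minimizer found in stage $k$ gives a feasible pair $(x,y)$ for (3.8). Put $d_k=\varphi_k-\psi_k$. Comparing the objectives of (3.2) and (3.8), we get

$$\varphi_k^0\ge\psi_k,\qquad d_k\ge\|w^k\|^2+\tfrac12\|b^k\|^2. \tag{3.10}$$

**(f) Progress in a regular stage.** We claim that

$$\psi_{k+1}-\psi_k\ge d_k/2\qquad\text{if stage }k\text{ is regular}. \tag{3.11}$$

Let $(x,y)$ be feasible in the definition of $\psi_{k+1}$, and put $w=(AP_kx-y)/\tau$. By (3.4), $(x,w)$ is feasible for the last problem (3.2) of stage $k$, whose polyhedra are $C_{k+1}$ and $Q_{k+1}$. Lemmas 2.2(2) and 3.1(1) give

$$\|x\|^2+\|w\|^2+\rho^2J_{V_{k+1},Q_{k+1}}(y)\ge\varphi_k+\|x-x^k\|^2+\|w-w^k\|^2. \tag{3.12}$$

Write $a=\|x-x^k\|$, $\omega=\|w^k\|$ and $\beta=\|b^k\|$. Since $w^k\in U_{k+1}$, we have

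$$0=\langle Ax-y,w^k\rangle=\tau\langle w,w^k\rangle+\langle P_k^\perp x,f^k\rangle .$$

Together with (3.7) and $\|P_k^\perp x\|\le a+\beta$, this yields
$$|\langle w,w^k\rangle|\le\tfrac13\omega(a+\beta).$$
Moreover $x^k\in V_{k+1}$, so $\|P_{k+1}^\perp x\|\le a$. Expanding the last square in (3.12) and cancelling $\|w\|^2$, we obtain

$$\begin{aligned}
\|x\|^2-\tfrac12\|P_{k+1}^\perp x\|^2+\rho^2J_{V_{k+1},Q_{k+1}}(y)
&\ge\varphi_k+\tfrac12a^2+\omega^2-\tfrac23\omega a-\tfrac23\omega\beta\\
&\ge\varphi_k-\tfrac14\beta^2 .
\end{aligned}$$

The last step uses $\frac23\omega a\le\frac12a^2+\frac29\omega^2$ and $\frac23\omega\beta\le\frac14\beta^2+\frac49\omega^2$. Taking the infimum gives $\psi_{k+1}\ge\varphi_k-\beta^2/4$. Since $\beta^2/4\le d_k/2$ by (3.10), the claim follows.

**(g) Conclusion.** By (3.9), (3.11) and the monotonicity of $\psi_k$, the sum of $d_k$ over the regular stages is less than $5R^2=n\Delta$. So fewer than $n$ regular stages have $d_k\ge\Delta$. In view of (d), at least $n$ of the $3n$ stages are regular and satisfy $d_k<\Delta$.

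Consider such a stage. By (3.10), $\varphi_k-\varphi_k^0\le d_k<\Delta$, so the stage is complete. Furthermore,

$$\|r^k\|^2\le\tau^2\big(\|w^k\|+\tfrac13\|b^k\|\big)^2\le\tfrac{11}9\tau^2d_k
\le\frac{11}9\cdot\frac{\varepsilon^2n^2}{25R^2}\cdot\frac{5R^2}n<\frac{\varepsilon^2n}4 .$$

The stage is therefore accepted. □

**Remark 3.1.** The algorithm uses neither $\|A\|$ nor the sequence $(\sigma_k)$, and any point it returns is correct. If suitable budgets are unknown, it can be rerun with geometrically increasing $n$ and $N$ until it succeeds. The total numbers of products and of evaluations of $q$ are then within a constant factor of the bounds for the last run.

**Remark 3.2.** By the proof of Lemma 2.2(1), problem (3.2) is a finite-dimensional convex program with a log-determinant term, formed from stored vectors. We assume that it is solved exactly. It requires much more arithmetic and memory than a step of (1.2), and Theorem 3.1 makes no claim about running time.

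## 4. Lower bounds and the optimality of the algorithm

Let $\mathcal P(\sigma,R)$ be the class of instances that satisfy assumptions (1)–(3) and $\sigma_k(A)\le\sigma_k$ for all $k$. An *$(n,N)$-algorithm* is a deterministic procedure that chooses each call from the earlier answers and finally returns a point $\hat x$. It makes at most $n$ products, at most $N$ evaluations of $q$, and finitely many evaluations of $c$. It may know $\sigma$ and $R$, and its other computations are unrestricted.

We define $\mathcal E(n,N)$ as the infimum of those $\varepsilon>0$ such that, for every $\delta>0$, some $(n,N)$-algorithm achieves (1.3) on all of $\mathcal P(\sigma,R)$.

**Theorem 4.1.** *Let $n,N\ge1$, and let $H^1,H^2$ have dimension at least $2n+4N$. For every $(n,N)$-algorithm and each of the numbers*

$$\text{(i)}\ \ \frac{R\sigma_{n+1}}{\sqrt{N+1}},\qquad\text{(ii)}\ \ \frac{R\sigma_{n+1}}{2(n+1)},\qquad\text{(iii)}\ \ \frac{Re_{4N}}{16\sqrt N},$$

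*there is an instance in $\mathcal P(\sigma,R)$ with $c\equiv0$ on which $q(A\hat x)$ is at least that number.*

*Proof.* If the number is zero, take $A=0$ and $q\equiv0$. Otherwise we build the instance while the algorithm runs, and check that it reproduces the answers given. By adding dummy calls, we may assume that both budgets are used in full. For a maximum of affine functions, the oracle returns the gradient of the maximizing function of smallest index. The dimension assumption allows all the orthogonal choices below. Put $s=\sigma_{n+1}$.

**(i)** The idea is to make all cuts obtained between two consecutive products share one singular direction. Let $\gamma=Rs/\sqrt{N+1}$.

At the $i$th evaluation, at a point $y^i$, choose a unit vector $\eta_i$ orthogonal to $y^1,\dots,y^i$, to $\eta_1,\dots,\eta_{i-1}$, and to all vectors submitted to $A^T$ so far. Answer according to the function $\gamma+\max_{l\le i}\langle\eta_l,\cdot\rangle$.

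At the $j$th product, let $B_j$ be the set of indices of the evaluations made since the previous product, or since the start if $j=1$. Put

$$u_j=|B_j|^{-1/2}\sum_{i\in B_j}\eta_i,$$

with $u_j=0$ if $B_j$ is empty. Choose a unit vector $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to all vectors submitted to $A$ so far. Answer according to $A_j=s\sum_{l\le j}u_l\otimes v_l$.

When $\hat x$ is returned, choose a unit vector $\eta_{N+1}$ orthogonal to the earlier $\eta_i$ and to all queries in $H^2$. Let $B_{n+1}$ consist of $N+1$ and the indices not yet assigned, and define $u_{n+1}$ as above. Choose a unit vector $v_{n+1}$ orthogonal to the earlier $v_j$, to all vectors submitted to $A$, and to $\hat x$. Set

$$A=s\sum_{j=1}^{n+1}u_j\otimes v_j,\qquad q(y)=\gamma+\max_{i\le N+1}\langle\eta_i,y\rangle. \tag{4.1}$$

Since $\langle\eta_l,y^i\rangle=0$ for $l\ge i$, this $q$ reproduces all evaluations. For $l>j$, the $j$th product query is orthogonal to $v_l$ if it was submitted to $A$, and to $u_l$ if it was submitted to $A^T$. So $A$ reproduces all products.

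The nonzero $u_j$ are orthonormal. Hence $A$ has at most $n+1$ nonzero singular values, all equal to $s$. The point
$$z=-\frac\gamma s\sum_j|B_j|^{1/2}v_j$$
has norm $R$ and satisfies $Az=-\gamma\sum_i\eta_i$, so $q(Az)=0$. Thus the instance belongs to $\mathcal P(\sigma,R)$. Finally, $\hat x\perp v_{n+1}$ gives $\langle\eta_{N+1},A\hat x\rangle=0$, and therefore $q(A\hat x)\ge\gamma$.

**(ii)** We use the chain construction for linear equations, in the manner of [12]. Fix a unit vector $u_0\in H^2$ and let
$$q(y)=\|y-\beta u_0\|,\qquad \beta=\frac{Rs}{2\sqrt{n+1}}.$$
This function may be disclosed to the algorithm.

At the $j$th product, choose unit vectors $u_j\in H^2$ and $v_j\in H^1$. Each is taken orthogonal to its predecessors and to all product queries made so far in its space, including the current one. Answer according to

$$A_j=\frac s2\sum_{l=1}^j(u_{l-1}-u_l)\otimes v_l .$$

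At the end choose $v_{n+1}$ in the same way and also orthogonal to $\hat x$, and put $A=A_n+\frac s2u_n\otimes v_{n+1}$.

The difference $A-A_j$ involves only $u_l$ with $l\ge j$ and $v_l$ with $l>j$, so all answers are reproduced. The operator $A$ has rank at most $n+1$. It is $s/2$ times a difference of two partial isometries, so $\|A\|\le s$. The point $z=R(n+1)^{-1/2}\sum_lv_l$ has norm $R$ and satisfies $Az=\beta u_0$. Since $A\hat x$ is orthogonal to $u_0+\dots+u_n$,

$$q(A\hat x)\ge\frac\beta{\sqrt{n+1}}=\frac{Rs}{2(n+1)} .$$

**(iii)** We use a weighted form of the nested box argument of [13]. By (2.1), choose $k\le4N$ with

$$2^{-4N/k}(\sigma_1\cdots\sigma_k)^{1/k}\ge e_{4N}/2 .$$

Take orthonormal systems $(u_i)$ and $(v_i)$, and disclose $A=\sum_{i\le k}\sigma_iu_i\otimes v_i$. Write $y_i=\langle u_i,y\rangle$. For each $i\le k$ we maintain a center $a_i$, a radius $r_i$ and a slope $p_i$, with initial values $0$, $R\sigma_i/\sqrt k$ and $1$. Put

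$$h_i(y)=p_i\big(|y_i-a_i|+r_i/4\big).$$

At the $l$th evaluation, at $y^l$, choose $i$ maximizing $h_i(y^l)$. Choose $\kappa\in\{-1,1\}$ with $\kappa(y_i^l-a_i)\ge0$, and define

$$\ell_l(y)=p_i\big(\kappa(y_i-a_i)+r_i/4\big).$$

Answer according to $\max_{j\le l}\ell_j$. Then replace $(a_i,r_i,p_i)$ by $(a_i-\kappa r_i/2,\ r_i/4,\ p_i/4)$. Treat $A\hat x$ as query number $N+1$, and let $q=\max_{l\le N+1}\ell_l$. This function is convex and 1-Lipschitz.

An update decreases $h_i$ pointwise, because
$$\frac{p_i}4\Big(|y_i-a_i|+\frac{r_i}2+\frac{r_i}{16}\Big)\le p_i\Big(|y_i-a_i|+\frac{r_i}4\Big).$$
Each $\ell_j$ lies below the function $h_i$ from which it was made. Hence $\ell_j(y^l)\le\ell_l(y^l)$ for $j>l$, and $q$ reproduces all answers.

The updated interval $[a_i-r_i,a_i+r_i]$ lies in the previous one, and $\ell_l(y)\le0$ when $y_i$ belongs to it. With the final centers, $z=\sum_i(a_i/\sigma_i)v_i$ therefore satisfies $\|z\|\le R$ and $q(Az)\le0$.

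Each update divides $\prod_ip_ir_i$ by 16. Using the values after $N$ updates, we get

$$q(A\hat x)\ge\frac14\max_ip_ir_i\ge\frac R{4\sqrt k}\,2^{-4N/k}(\sigma_1\cdots\sigma_k)^{1/k}\ge\frac{Re_{4N}}{16\sqrt N}.\qquad\square$$

Combining the two theorems gives the main result.

**Theorem 4.2.** *For every nonincreasing nonnegative sequence $\sigma$, every $R>0$ and all integers $n,N\ge1$, the deterministic minimax error over $\mathcal P(\sigma,R)$ satisfies*

$$\mathcal E(21n,67N)\le30R\,\Omega(n,N).$$

*If $H^1$ and $H^2$ have dimension at least $2n+4N$, then also*

$$\mathcal E(n,N)\ge\tfrac18R\,\Omega(n+1,4N).$$

*Proof.* For $n\le N$ the first inequality follows from Theorem 3.1. For $n>N$, apply that theorem to the pair $(N,N)$ and note that, by (2.1),
$$\Omega(N,N)\le2e_N/\sqrt N\le2\Omega(n,N).$$
The second inequality follows from Theorem 4.1 and $N+1\le4N$. □

**Remark 4.1.** Use the function of (4.1) as $c$, with $K$ in place of $N$, with $\gamma=R/\sqrt{K+1}$, and with its last normal orthogonal to $\hat x$. This gives the classical bound $c(\hat x)\ge R/\sqrt{K+1}$ after $K$ evaluations of $c$, when $\dim H^1\ge2K+2$; see [13]. So in high dimension the number of evaluations of $c$ in Theorem 3.1 has optimal order whenever $\delta\le R/\sqrt N$.

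**Remark 4.2.** Consider methods whose queries and output lie in the span of the vectors already returned by the oracles. They include (1.2) started at the origin. In infinite dimension and for $n\le N$, a single fixed instance enforces the middle term against all of them, even if their coefficients are random.

To see this, use (4.1) with $2n+1$ consecutive blocks of size $m=\lceil N/n\rceil$, with $s=\sigma_{2n+1}$ and $\gamma=Rs/\sqrt{(2n+1)m}$. At any time there is an index $p$, initially 0, such that the known vectors lie in $\operatorname{span}\{\eta_i:i\le p\}$ and $\operatorname{span}\{v_j:jm\le p\}$. An evaluation increases $p$ by at most 1, and a product increases it by at most $m$. At the end $p\le N+nm\le2nm$. Hence $\hat x\perp v_{2n+1}$, and
$$q(A\hat x)\ge\gamma\ge R\sigma_{2n+1}/\sqrt{6N}.$$
We do not know whether the middle term persists for arbitrary randomized algorithms.

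## 5. Examples

We evaluate the bounds for three kinds of spectra. Throughout, $R=1$ and $0<\varepsilon\le1$, and lower bounds refer to deterministic algorithms in infinite-dimensional spaces.

**Example 5.1** (power decay and Schatten classes). Let $\sigma_k=k^{-\alpha}$ with $\alpha\ge0$. We have $(k!)^{-\alpha/k}\le(3/k)^\alpha$, and $s^\alpha2^{-s}$ is bounded for $s>0$. Together with (2.1), this gives $e_N\asymp N^{-\alpha}$. For $n\ge21$ and $N\ge67$, Theorem 4.2 yields

$$\mathcal E(n,N)\asymp\max\big\{n^{-1-\alpha},\ n^{-\alpha}N^{-1/2},\ N^{-1/2-\alpha}\big\}, \tag{5.1}$$

with constants depending only on $\alpha$. Up to such constants, accuracy $\varepsilon$ is attainable exactly when

$$n\gtrsim\varepsilon^{-1/(1+\alpha)},\qquad N\gtrsim\varepsilon^{-2/(1+2\alpha)},\qquad n^{2\alpha}N\gtrsim\varepsilon^{-2}. \tag{5.2}$$

For $\alpha=0$ these are the sliding counts $\varepsilon^{-1}$ and $\varepsilon^{-2}$, and they are compatible. In particular, when only $\|A\|$ is bounded, no deterministic choice of $\theta_k$ in (1.2) gives a worst-case error of smaller order than $k^{-1/2}$ after $k$ iterations.

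For every $\alpha>0$, the two separate minima in (5.2) violate the third condition as $\varepsilon\to0$. Table 1 shows the ends of the resulting trade-off.

TABLE 1. The ends of the trade-off for $\sigma_k=k^{-\alpha}$, $\alpha>0$

| | Products | Evaluations of $q$ |
|---|---|---|
| Fewest products | $\varepsilon^{-1/(1+\alpha)}$ | $\varepsilon^{-2/(1+\alpha)}$ |
| Fewest evaluations | $\varepsilon^{-2/(1+2\alpha)}$ | $\varepsilon^{-2/(1+2\alpha)}$ |

Formula (5.1) also holds for the class $\|A\|_{S_p}\le1$, $1\le p<\infty$, with $\alpha=1/p$. The upper bound follows from $\sigma_k(A)\le k^{-1/p}$. For the lower bound, apply Theorem 4.1 to the sequence equal to $m^{-1/p}$ for $k\le m$ and zero afterwards, first with $m=n+1$ and then with $m=4N$.

For $p=2$ we obtain the conditions stated in the abstract. The product count $\varepsilon^{-2/3}$, which is the order found in [8] for explicitly given nonlinear terms, can be reached with subgradient access alone. It then requires order $\varepsilon^{-4/3}$ evaluations, although order $\varepsilon^{-1}$ suffices when more products are allowed.

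If one product costs as much as $\lambda\ge1$ evaluations of $q$, then (5.2) shows that the least total cost $\lambda n+N$ on this class has order
$$\sqrt\lambda\,\varepsilon^{-1}+\lambda\,\varepsilon^{-2/3}.$$
A method that makes a product for every evaluation, as (1.2) does, has worst-case cost of order at least $\lambda\varepsilon^{-1}$.

**Example 5.2** (finite rank). Let $\sigma_k=1$ for $k\le r$ and $\sigma_k=0$ for $k>r$, where $r\ge2$. By Theorem 4.1(i), an algorithm with fewer than $r$ products needs at least $\varepsilon^{-2}-1$ evaluations of $q$, just as if there were no bound on the rank. On the other hand, $e_N=2^{-N/r}$. Theorem 3.1 with $n=r+1$ shows that $21(r+1)$ products and $O(r\log(2/\varepsilon))$ evaluations suffice. Low rank thus saves evaluations only when the number of products is of the order of the rank.

**Example 5.3** (one dominant singular value). Let $\sigma=(\sigma_1,s,s,\dots)$ with $0<s\le\sigma_1$. Then $e_N\le s$ as soon as $N\ge\log_2(\sigma_1/s)$. Algorithm 3.1 succeeds with

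$$O(1+s/\varepsilon)\ \text{products}\qquad\text{and}\qquad O\big(1+s^2/\varepsilon^2+\log(\sigma_1/s)\big)\ \text{evaluations of }q .$$

This covers positive random matrices of the kind tested in [4, Example 5.3]. A $d\times d$ matrix with independent entries uniform on $(0,1)$ is the sum of a rank-one matrix of norm $d/2$ and a centered matrix. The latter has norm $O(\sqrt d)$ with high probability [17, Theorem 4.4.5], so we may take $s=O(\sqrt d)$. Compared with the counts $\|A\|/\varepsilon$ and $\|A\|^2/\varepsilon^2$ based on the norm alone, the bounds improve by factors of order $\sqrt d$ and $d$ at the same time.
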